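# The Exact Boundary for Detecting Group-Specific Changes in High-dimensional Longitudinal Data under Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ subjects, each measured in $p$ coordinates at $T$ times, belong to unobserved groups with their own change-points. The changes may cancel in the population mean, and an unknown temporospatial covariance may absorb their second moments. For Gaussian noise with unrestricted covariance, we find the exact minimax detection boundary when $p/n\to\gamma\in(0,1)$, for any fixed number of groups. Above the boundary, one test that uses neither the covariance nor the number of groups is consistent. Below it, no test asymptotically beats guessing. The same boundary governs exact recovery of the change-points. When $p\ge n$, we give a spectral test with exact level and the optimal Euclidean separation rate.

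## 1. Introduction

Subjects in a longitudinal experiment need not respond alike. In an imaging study, a stimulus may raise the signal in some participants and lower it in others. Zhong and Li (2016, Section 4) describe this by a mixture model, whose Gaussian form is
$$X_{it}=\mu_{g_it}+e_{it}\in\mathbb R^p,\qquad i=1,\dots,n,\quad t=1,\dots,T.\tag{1.1}$$
The unobserved labels $g_i$ are i.i.d. with $P(g_i=g)=\pi_g$. The trajectories $(e_{i1},\dots,e_{iT})$ are i.i.d. centered Gaussian vectors, independent of the labels, with an unknown nonsingular covariance $\Xi$. The hypotheses are
$$H_0:\ \mu_{g1}=\cdots=\mu_{gT}\text{ for all }g\qquad\text{vs.}\qquad H_1:\ \mu_{g\tau}\ne\mu_{g,\tau+1}\text{ for some }g,\tau.\tag{1.2}$$

Zhong and Li studied (1.2) by simulation and deferred its theory; see also Zhong, Li and Kokoszka (2021). Their statistic estimates the change in $\sum_g\pi_g\mu_{gt}$, which vanishes when the groups cancel. Second moments do not help, because a null model with a suitable $\Xi$ reproduces them. We ask how large the changes must be before any method can distinguish them from dependence.

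Sharp thresholds are available for Gaussian mixtures with known covariance (Lesieur et al., 2016; Banks et al., 2018). For unknown covariance, Verzelen and Arias-Castro (2017) obtained detection rates for two groups with a sparse mean difference. Davis, Díaz and Wang (2021) gave clustering guarantees for two groups with nearly linear sample size, and Wu and Yang (2020) found optimal estimation rates in one dimension. Bickel, Kur and Nadler (2018) showed that Gaussian noise has spuriously non-Gaussian projections when $p$ is proportional to $n$. A recent study of branching trajectories (arXiv:2612.47037) gives a lower bound for a known direction and leaves the dependence on $p$ open. We know of no earlier sharp boundary under unknown covariance in growing dimension, even for two groups and $T=2$.

This paper gives the boundary as a variational formula involving one-dimensional relative entropies. The upper bound comes from an interpolation along a chain of random subspaces. The lower bound covers all tests, including those that are not affine invariant. Its main external input is the mutual information formula of Barbier et al. (2019).

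Section 2 presents the test and the boundary. Section 3 treats identification, Section 4 treats $p\ge n$, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Temporal Homogeneity Test under the Mixture Model

### 2.1. Testing Statistic

Let $\mathcal W$ be the set of windows $W=(a,t,b)$ with integers $0\le a<t<b\le T$, so that $|\mathcal W|\le T^3$. Define the contrast
$$Z_{iW}=\sqrt{\frac{(t-a)(b-t)}{b-a}}\Big(\frac1{b-t}\sum_{s=t+1}^bX_{is}-\frac1{t-a}\sum_{s=a+1}^tX_{is}\Big).$$
Given $g_i=g$, write its law as $N(\theta_{gW},\Sigma_W)$. The signal in the window is measured by
$$\rho_W^2=\max_{u\ne0}\frac{\sum_g\pi_g(u'\theta_{gW})^2}{u'\Sigma_Wu}.\tag{2.1}$$
Changes in different groups cannot cancel in (2.1).

Suppose $p<n$, and let $V_W\subset\mathbb R^n$ be the column space of the $n\times p$ matrix with rows $Z_{iW}'$. Under $H_0$, this is a uniformly distributed $p$-dimensional subspace, whatever $\Xi$ is. Under $H_1$, some $V_W$ contains a vector whose entries follow a univariate mixture. This geometry also underlies Davis, Díaz and Wang (2021).

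For a finitely supported law $\nu$ on $\mathbb R$, take independent $A\sim\nu$ and $Z\sim N(0,1)$, and put
$$\rho^2(\nu)=EA^2,\qquad Y_\nu=(A+Z)/\sqrt{1+\rho^2(\nu)}.$$
Let $y\in\mathbb R^n$ have i.i.d. entries distributed as $Y_\nu$. Let $\ell_\nu$ be the density of $\hat y=y/\|y\|$ with respect to the uniform law on the sphere. For a subspace $V$, set
$$L_\nu(V)=\int_{\mathbb S(V)}\ell_\nu(v)\,dv,\tag{2.2}$$
where $dv$ is the uniform probability on the unit sphere $\mathbb S(V)$ of $V$.

Enumerate the finitely supported laws with rational atoms and masses as $\nu_1,\nu_2,\dots$, and let
$$\mathcal L_W=\sum_{k\ge1}2^{-k}L_{\nu_k}(V_W).$$
We call $W$ *significant* if $\mathcal L_W\ge|\mathcal W|/\alpha$. The test rejects $H_0$ if some window is significant.

### 2.2. The Detection Boundary

We use two conditions. Neither restricts $\Xi$ or the number of change-points.

(C1). There are at most $G$ groups, each with $\pi_g\ge\pi_0$, where $G\ge2$ and $\pi_0\in(0,1/G]$ are fixed.

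(C2). As $n\to\infty$, $p/n\to\gamma\in(0,1)$, $T\ge2$ and $\log T=o(n)$.

Let $\mathcal M$ be the set of laws on $\mathbb R$ with at most $G$ atoms, each of mass at least $\pi_0$. Write $\bar\gamma=1-\gamma$. With an independent $Z'\sim N(0,1)$, define
$$D_\nu(s)=\mathrm{KL}\big(\sqrt s\,Y_\nu+\sqrt{1-s}\,Z'\ \big\|\ N(0,1)\big),$$
$$\Psi_\gamma(\nu)=\sup_{0\le s<1}\Big\{D_\nu(s)+\frac\gamma2\log(1-s)+\frac{\bar\gamma}2\log\Big(1+\frac{\gamma s}{\bar\gamma}\Big)\Big\}.\tag{2.3}$$
Taking $s=0$ shows that $\Psi_\gamma\ge0$. The boundary is
$$\rho_*(\gamma)=\sup\{\rho(\nu):\ \nu\in\mathcal M,\ \Psi_\gamma(\nu)=0\}.\tag{2.4}$$

**Theorem 1.** *(i) For all $p<n$, $T$ and $\Xi$, the test has size at most $\alpha$.*

*(ii) Assume (C1) and (C2), and fix $\rho>\rho_*(\gamma)$. There is $c>0$ such that, for all large $n$,*
$$P(\log\mathcal L_W\ge cn)\ge1-e^{-cn}$$
*for every model and window with $\rho_W\ge\rho$.*

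Define the minimax risk over models satisfying (C1) by
$$\mathcal R_n(\rho)=\inf_\varphi\Big\{\sup_{H_0}E\varphi+\sup_{\max_W\rho_W\ge\rho}E(1-\varphi)\Big\},$$
where $\varphi$ ranges over all tests based on the full data. Theorem 1 with $\alpha=1/n$ gives $\mathcal R_n(\rho)\to0$ for $\rho>\rho_*(\gamma)$. The next theorem is the converse.

**Theorem 2.** *Assume (C1) and (C2). If $\rho<\rho_*(\gamma)$, then $\mathcal R_n(\rho)\to1$. This remains true if all changes occur at a single known time.*

The boundary has explicit behavior at both ends of its range.

**Proposition 1.** *The function $\rho_*$ is positive, finite and nondecreasing on $(0,1)$.*

*(i) If $\pi_0$ is at most the smallest weight of the $G$-point Gauss–Hermite quadrature for $N(0,1)$, then, as $\gamma\to0$,*
$$\rho_*^{4G}(\gamma)\sim\binom{2G}{G}\,b_{2G}\,\gamma,\qquad b_k=\min_{0<s<1}\frac{-\log(1-s)-s}{s^k}.$$

*(ii) As $\gamma\to1$, $\log\rho_*^2(\gamma)\sim2\log G/(1-\gamma)$.*

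For two groups, (i) gives $\rho_*^8\approx11.86\gamma$. With two balanced groups and known covariance, the threshold is $\rho^4=\gamma$ (Banks et al., 2018). Unknown dependence therefore changes the exponent. The constant $b_k$ is the squared critical signal strength in order-$k$ tensor PCA (Jagannath, Lopatto and Miolane, 2020).

## 3. Change-points Identification

Let $\mathcal S$ be the set of times $\tau$ at which $\mu_{g\tau}\ne\mu_{g,\tau+1}$ for some group. A window $(a,t,b)$ *covers* $\tau$ if $a<\tau<b$. Write $W_\tau=(\tau-1,\tau,\tau+1)$, and let $\hat{\mathcal S}$ be the set of $\tau$ for which $W_\tau$ is significant. Let $\mathcal P(\rho)$ be the class of models satisfying (C1) with $\rho_{W_\tau}\ge\rho$ for every $\tau\in\mathcal S$.

**Theorem 3.** *Assume (C1) and (C2), and take $\alpha=1/n$.*

*(i) Fix $\rho>\rho_*(\gamma)$. With probability tending to one, uniformly over models, every significant window covers a point of $\mathcal S$ and every window with $\rho_W\ge\rho$ is significant. In particular, $\inf_{\mathcal P(\rho)}P(\hat{\mathcal S}=\mathcal S)\to1$.*

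*(ii) If $\rho<\rho_*(\gamma)$, every estimator $\tilde{\mathcal S}$ satisfies $\limsup_n\inf_{\mathcal P(\rho)}P(\tilde{\mathcal S}=\mathcal S)\le1/2$.*

Longer windows locate weaker jumps. Suppose that $\|\Xi\|\le\sigma^2$ and that group $g$ jumps by $\delta$ at $\tau$. Put $h=\lceil2\sigma^2\rho^2/(\pi_g\|\delta\|^2)\rceil$. If $(\tau-h,\tau,\tau+h)$ is a window covering no other change of that group, then it has $\rho_W\ge\rho$ and part (i) applies. Its length does not grow with $T$, and changes in other groups cannot mask it.

## 4. An Extension to Small Samples

Appending independent noise coordinates shows that $\mathcal R_n(\rho)$ is nondecreasing in $p$. By Theorem 2 and Proposition 1(ii), no fixed value of (2.1) is uniformly detectable when $p\ge n\to\infty$. In this regime we use a Euclidean separation.

Let $\mathcal A(\varrho)$ consist of the models satisfying (C1) and
$$\max_W\sum_g\pi_g\|\theta_{gW}\|^2\ge\varrho^2\|\Xi\|.$$
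Form the Gram matrices $K_W=(Z_{iW}'Z_{jW})_{i,j\le n}$. Select the first window maximizing $\lambda_{\max}(K_W)-\lambda_{\min}(K_W)$, and let $\hat v$ be its leading unit eigenvector. Let $d_G(v)$ be the distance from $v$ to the set of vectors with at most $G$ distinct entries. Reject $H_0$ if $d_G(\hat v)$ is below the $\alpha$-quantile of $d_G$ under the uniform law on the sphere.

**Theorem 4.** *Let $p\ge n>G$, $T\ge2$ and $\alpha,\beta>0$ with $\alpha+\beta<1$. Put*
$$r_n=\big\{\sqrt{p(n+\log T)}+\log T\big\}/n.$$
*The test has size exactly $\alpha$ for every $\Xi$. There are positive constants $c,C,n_0$, depending only on $G,\pi_0,\alpha,\beta$, with the following properties for $n\ge n_0$. If $\varrho^2\ge Cr_n$, the test has power at least $1-\beta$ throughout $\mathcal A(\varrho)$. If $\varrho^2\le cr_n$, no level-$\alpha$ test does.*

## 5. Discussion

Theorems 1–3 determine when latent group changes can be separated from arbitrary Gaussian dependence. Some assumption on the noise law is necessary, since a mixture whose changes cancel is itself a mean-zero noise distribution.

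Three limitations remain. First, (2.2) is a high-dimensional integral, and we do not claim that the boundary is attainable in polynomial time. The lower bounds of Diakonikolas, Kane and Stewart (2017) suggest that it is not. Second, Proposition 1 concerns limits of the boundary, taken after $n\to\infty$. Third, Theorem 4 gives the optimal rate but not the optimal constant.

## Appendix: Technical Details

Constants $c,C$ may change between lines. Write $\mathcal E(s)=-\log(1-s)-s$, and let $I_\nu(r)$ be the mutual information between $Y_\nu$ and $\sqrt rY_\nu+Z'$. Since $I_\nu(r)=\frac12\log(1+r)-D_\nu(r/(1+r))$, we have
$$\Psi_\gamma(\nu)=\sup_{r\ge0}\Big\{\frac{\bar\gamma}2\log\Big(1+\frac r{\bar\gamma}\Big)-I_\nu(r)\Big\}.\tag{A.1}$$

In the *planted model* of dimension $d$, the vector $y$ has i.i.d. entries $Y_\nu$, and $V$ is uniform among the $d$-dimensional subspaces containing $y$. The pair $(\hat y,V)$ has density $\ell_\nu(v)$ with respect to the law of a uniform subspace $V$ and a uniform $v\in\mathbb S(V)$. Hence $L_\nu(V)$ is the likelihood ratio of $V$ against the uniform law, and the posterior density of $\hat y$ on $\mathbb S(V)$ is $\ell_\nu/L_\nu(V)$.

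### A.1. Proof of Theorem 1

**Lemma 1.** *With constants depending only on a bound on the atoms of $\nu$:*

*(a) $\log\ell_\nu$ is $Cn$-Lipschitz on the sphere;*

*(b) for large $n$, the density $f_v(r)$ of $\|y\|$ given $\hat y=v$ is at most $C$ for $r\ge\sqrt n/2$.*

*Proof.* The density $\phi$ of $Y_\nu$ satisfies
$$e^{-C(1+x^2)}\le\phi(x)\le e^{C-cx^2},\qquad|(\log\phi)'(x)|\le C(1+|x|),\qquad(\log\phi)''\ge-C.$$
We have $f_v(r)\propto r^{n-1}\prod_i\phi(rv_i)$, and $\ell_\nu(v)$ is proportional to the normalizing integral. This integral is at least $n^{(n-1)/2}e^{-Cn}$, while the integrand is at most $r^{n-1}e^{Cn-cr^2}$. Thus $\int r^2f_v(r)\,dr\le Cn$. Differentiating under the integral gives
$$\|\nabla\log\ell_\nu(v)\|\le C\int r(\sqrt n+r)f_v(r)\,dr\le Cn,$$
which proves (a).

For (b), note that $(\log f_v)''\ge-C$ on $[\sqrt n/4,\infty)$. Hence $f_v(r+s)+f_v(r-s)\ge2e^{-C}f_v(r)$ for $0\le s\le1$. Integrate over $s$. ∎

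The next argument follows the interpolation idea of Guerra (2003). It adds one linear constraint at a time, as in Reeves and Pfister (2019).

**Lemma 2.** *In the planted model with $d/n\to\gamma$, $\liminf n^{-1}E\log L_\nu(V)\ge\Psi_\gamma(\nu)$.*

*Proof.* Let $m=n-d$. Starting from $V_0=\mathbb R^n$, set $V_{j+1}=V_j\cap a_j^\perp$, where $a_j$ is uniform on $\mathbb S(V_j\cap y^\perp)$. Let $y_r=\sqrt r\,y+z$ with an independent $z\sim N(0,I_n)$.

Let $F(j,r)$ be the relative entropy of $(V_0,\dots,V_j,y_r)$ with respect to a uniform chain of subspaces and an independent $N(0,I_n)$ vector. Given $V_m$, the rest of the chain is uniform. Therefore
$$F(m,0)=E\log L_\nu(V),\qquad F(0,r)=n\{r/2-I_\nu(r)\}.$$
Put $q(j,r)=n^{-1}E\|E(y\mid V_0,\dots,V_j,y_r)\|^2$. It lies in $[0,1]$ and is nondecreasing in both arguments. The I-MMSE identity (Guo, Shamai and Verdú, 2005) gives $\partial_rF=nq/2$.

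Fix $\lambda>0$ and write $k=n-j$. Let $e\in V_j$ be the unit vector along the posterior mean of $y$, chosen arbitrarily if that mean is zero. Then
$$E(a_j'e)^2=\frac{1-E(\hat y'e)^2}{k-1},\qquad E(\hat y'e)^2\ge q(j,r)-E\big|\|y\|^2/n-1\big|.$$
Under the reference law, $k(a_j'e)^2$ converges to $\chi_1^2$. Apply $\mathrm{KL}(P\|Q)\ge E_Pf-\log E_Qe^f$ conditionally, with $f=-\lambda k(a_j'e)^2/2$. Uniformly in $j<m$ and $r$, this gives
$$F(j+1,r)-F(j,r)\ge\tfrac12\log(1+\lambda)-\tfrac\lambda2\{1-q(j,r)\}-o(1).$$
With $r_l=l\lambda/n$, it follows that
$$F(j+1,r_{l-1})-F(j,r_l)\ge\tfrac12\{\log(1+\lambda)-\lambda\}-\tfrac\lambda2\{q(j+1,r_l)-q(j,r_l)\}-o(1).$$

Consider the disjoint paths $l=m+i-j$, $0\le j<m$, for $1\le i\le K=\lceil\sqrt n\rceil$. For fixed $l$, the increments of $q$ in $j$ sum to at most one. On some path $i$ they therefore sum to at most $(m+K)/K=o(n)$.

Sum along that path, and use $F(m,r_i)\le F(m,0)+K\lambda/2$ and $F(0,r_{m+i})\ge F(0,r_m)$. We obtain
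$$n^{-1}F(m,0)\ge\tfrac{\bar\gamma}2\log(1+\lambda)-I_\nu(\bar\gamma\lambda)-o(1).$$
Optimizing over $\lambda$ and using (A.1) proves the lemma. ∎

*Proof of Theorem 1.* If $W$ covers no change-point, then $V_W$ is uniform and $E\mathcal L_W=1$. Markov's inequality and a union bound give (i).

For (ii), a linear change of coordinates leaves $V_W$ unchanged. We may therefore assume that $\Sigma_W=I$, that the $\theta_{gW}$ are supported on the first $G$ coordinates, and that the first coordinate attains (2.1).

Add a suitable multiple of column $G+1$ of the data matrix to column 1, and rescale. This gives $y\in V_W$ with i.i.d. entries $Y_\nu$, where $\nu\in\mathcal M$ and $\rho(\nu)=\rho$. The span $V$ of $y$ and columns $G+2,\dots,p$ follows the planted model of dimension $p-G$.

For a uniform point of $\mathbb S(V_W)$, the normalized projection onto $V$ is uniform. It is independent of its distance from the point, and this distance is at most $C/\sqrt n$ with probability at least $1/2$. Lemma 1(a) gives, for each fixed $k$,
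$$\log L_{\nu_k}(V_W)\ge\log L_{\nu_k}(V)-C\sqrt n.\tag{A.2}$$

The set $\{\nu\in\mathcal M:\rho(\nu)=\rho\}$ is compact. The function $\Psi_\gamma$ is lower semicontinuous and, by (2.4), positive on this set. Thus it is at least some $2\psi>0$ there.

Let $d_2$ denote the quadratic Wasserstein distance, and fix $\delta>0$. There is a finite set of indices such that each of these $\nu$ has a $k$ in the set with
$$\Psi_\gamma(\nu_k)\ge\psi,\qquad d_2(Y_\nu,Y_{\nu_k})\le\delta.$$
The atoms of these $\nu_k$ can be bounded by $1+\rho/\sqrt{\pi_0}$, so the constant in Lemma 1 does not depend on $\delta$.

By Lemma 1(a), $|\log L_{\nu_k}(OV)-\log L_{\nu_k}(V)|\le Cn\|O-I\|$ for orthogonal $O$. Hence
$$M_k(v)=E\{\log L_{\nu_k}(V)\mid\hat y=v\}$$
is $Cn$-Lipschitz. It is also invariant under permutations of coordinates. Match the order statistics of $v$ with those of a normalized sample from $Y_{\nu_k}$. Lemma 2 then gives
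$$M_k(v)\ge n\psi-Cn\,d_2(\mathrm{emp}(\sqrt n\,v),Y_{\nu_k})-o(n),$$
where $\mathrm{emp}$ denotes the empirical law of the entries.

With probability $1-e^{-cn}$, we have $d_2(\mathrm{emp}(\sqrt n\,\hat y),Y_\nu)\le\delta$. This follows from Hoeffding's inequality for the label frequencies and Gaussian concentration given the labels, because $d_2(\mathrm{emp}(y),Y_\nu)$ is $n^{-1/2}$-Lipschitz in $y$.

Finally, concentration of measure on the group $SO(n-1)$ of rotations fixing $y$ gives $\log L_{\nu_k}(V)\ge M_k(\hat y)-\delta n$ with probability $1-e^{-cn}$. Take $\delta$ small and apply (A.2). ∎

### A.2. Proof of Theorem 2

We show in turn that the planted vector cannot be estimated, that its subspace looks uniform, and that the rest of the data can be made uninformative.

We use the following binary-output case of Theorem 1 of Barbier et al. (2019), written in terms of relative entropy.

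**Cited result.** *Let $x\in\mathbb R^n$ have i.i.d. entries $Y_\nu$. Let $\xi_1,\dots,\xi_M$ be independent $N(0,I_n)$ vectors, with $M/n\to a\in(0,\infty)$. Given these, let $B_j$ be independent Bernoulli variables with means $g(\xi_j'x/\sqrt n)$, where $g:\mathbb R\to(0,1)$ is smooth. Let $P$ be the law of $(\xi_j,B_j)_{j\le M}$. Under $P^\circ$, let the $B_j$ instead be i.i.d. with mean $Eg(Z)$ and independent of the $\xi_j$. Then*
$$\frac1n\mathrm{KL}(P\|P^\circ)\to\sup_{0\le q\le1}\inf_{r\ge0}\Big\{\frac{r(1-q)}2-I_\nu(r)+aJ(q)\Big\}.\tag{A.3}$$
*Here $J(q)$ is the mutual information between $Z$ and a Bernoulli variable with conditional mean $g(\sqrt qZ+\sqrt{1-q}Z')$.*

Choose $\nu'\in\mathcal M$ with $\Psi_\gamma(\nu')=0$ and $\rho(\nu')>\rho$. Since $I_{\nu'}(r)\le r\,\mathrm{Var}(Y_{\nu'})/2$, letting $r\to0$ in (A.1) shows that $\nu'$ has mean zero.

Let $x$ have i.i.d. entries $Y_{\nu'}$. With an independent $z\sim N(0,I_n)$, put
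$$y=\sqrt\zeta\,x+\sqrt{1-\zeta}\,z,\qquad\zeta=\frac{\lambda p/n}{1+\lambda p/n}.$$
The entries of $y$ have law $Y_\nu$, where $\nu\in\mathcal M$ is a contraction of $\nu'$ depending on $n$. Fix $\lambda$ so large that $\rho(\nu)\ge\rho$ for all large $n$.

Let $(y,V)$ follow the planted model of dimension $p$. Write $m=n-p$, $\ell=\ell_\nu$ and $L=L_\nu$.

**Lemma 3.** *If $v$ is drawn from the posterior of $\hat y$ given $V$, then $v'\hat y\to0$ in probability.*

*Proof.* We compare $V$ with the kernel of a negatively spiked Gaussian matrix. This link between the two models appears in Bandeira, Kunisky and Wein (2020).

*Step 1: a binary regression with relative entropy $o(n)$.* Put $\kappa=\lambda/(1+\lambda)$ and choose $a'\in(\bar\gamma,\bar\gamma/\kappa^2)$. Apply (A.3) to $x$, with
$$g(t)=\varepsilon e^{-\lambda t^2/2},\qquad a=a'\sqrt{1+\lambda}/\varepsilon,\qquad\varepsilon\le1/2.$$

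In the definition of $J(q)$, the label one has probability $\varepsilon/\sqrt{1+\lambda}$, and given this label $Z\sim N(0,1-\kappa q)$. It contributes $a'\mathcal E(\kappa q)/2$ to $aJ(q)$.

Bounding relative entropy by $\chi^2$ divergence, the label zero contributes at most $2a\,\mathrm{Var}\{P(B=1\mid Z)\}$. This is at most $2a\varepsilon^2q^2$, because $g$ has only even Hermite coefficients.

Now $\mathcal E(\kappa q)\le\kappa^2\mathcal E(q)$ and $q^2\le2\mathcal E(q)$. For small $\varepsilon$, we therefore have $aJ(q)\le\bar\gamma\mathcal E(q)/2$ for all $q<1$.

On the other hand, $\Psi_\gamma(\nu')=0$ and (A.1), at $r=\bar\gamma q/(1-q)$, give
$$r(1-q)/2-I_{\nu'}(r)\le-\bar\gamma\mathcal E(q)/2.$$
At $q=1$, the infimum in (A.3) is $-\infty$. Hence $\mathrm{KL}(P\|P^\circ)=o(n)$.

*Step 2: no estimation from the kernel.* There are $(a'+o_P(1))n$ vectors $\xi_j$ with $B_j=1$. Given $x$ and the labels, they are i.i.d. $N(0,(I+\lambda xx'/n)^{-1})$. Let $V'$ be the orthogonal complement of the first $m$ of them.

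Suppose a possibly randomized unit vector $v(V')$ satisfies $P(|v'\hat x|>\delta)\ge\delta$ along a subsequence. Consider the event that $\lfloor(a'-\bar\gamma)n/2\rfloor$ further vectors have label one and that the average of $(\xi_j'v)^2$ over them is at most $1-\kappa\delta^2/2$. Its probability is at least $\delta-o(1)$ under $P$ and at most $e^{-cn}$ under $P^\circ$. This contradicts Step 1. Thus $v(V')'\hat x\to0$ in probability for every estimator.

*Step 3: transfer to $V$.* Given $x$, the laws of $V$ and $V'$ are invariant under orthogonal maps fixing $x$. They are therefore determined by the laws of
$$S=\|P_{V^\perp}\hat x\|^2,\qquad S'=\|P_{V'^\perp}\hat x\|^2.$$
Conditionally on $x$,
$$S=\{1-(\hat x'\hat y)^2\}\beta_1,\qquad\frac{S'}{1-S'}=\frac1{1+\lambda\|x\|^2/n}\cdot\frac{\beta_2}{1-\beta_2},$$
where $\beta_1\sim\mathrm{Beta}(m/2,(p-1)/2)$ is independent of $y$ and $\beta_2\sim\mathrm{Beta}(m/2,p/2)$. The second identity holds because $V'^\perp$ is a uniform subspace compressed along $x$ by the factor $(1+\lambda\|x\|^2/n)^{-1/2}$.

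By the choice of $\zeta$, both $S$ and $S'$ equal $s_n+O_P(n^{-1/2})$, where $s_n=(1-\zeta)m/n$. Restrict to
$$\big|\|x\|^2-n\big|\le K\sqrt n,\qquad|s-s_n|\le K/\sqrt n.$$
By Stirling's formula, the conditional density of $S'$ at $s$ is at least $c_K\sqrt n$. On the event $1-(\hat x'\hat y)^2\ge(1-\zeta)/2$, whose probability tends to one, the density of $S$ is at most $C\sqrt n$.

Since $K$ is arbitrary, the law of $(x,V)$ is contiguous to that of $(x,V')$. Step 2 now gives $v'\hat x\to0$ for the posterior draw $v$.

Finally, write $y=bP_Vx+y_\perp$ with $y_\perp\in V\cap x^\perp$. Here $|b|\le\|y\|^2/|x'y|=O_P(1)$. Given $(x,V,v)$, the vector $y_\perp$ is rotationally invariant in a space of dimension $p-1$. Since $v\in V$, we get $v'y=b\,v'x+O_P(1)=o_P(\sqrt n)$. ∎

The next step is a restricted second moment argument, in the spirit of Banks et al. (2018).

**Lemma 4.** *The total variation distance between the law of $V$ and the uniform law tends to zero.*

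*Proof.* Let $L^\delta$ be the integral (2.2) restricted to $|v'\hat y|\le\delta$. Lemma 3 gives $L^\delta/L\to1$ in probability under the planted model.

A coordinate of a uniform unit vector in $\mathbb R^d$ has density $c_d(1-t^2)^{(d-3)/2}$, where $c_d\sim\sqrt{d/(2\pi)}$. Averaging over $V$ given $y$ therefore yields
$$EL^\delta=\frac{c_p}{c_n}E\big[(1-R^2)^{-m/2};\ |R|\le\delta\big],$$
where $R$ is the inner product of two independent copies of $\hat y$. The entries of $y$ have mean zero and variance one, so $\sqrt nR\to N(0,1)$.

To justify passage to the limit, fix a small $\epsilon>0$. The event that either copy has $\|y\|^2<(1-\epsilon)n$ has probability at most $e^{-cn}$. Its contribution is $o(1)$ if $\delta$ is small. On its complement, Chernoff's bound for the sum of products of entries bounds the probability of $|R|>t$ by
$$2\exp\{-(1-3\epsilon)nt^2/2\},\qquad0\le t\le\delta,$$
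again for small $\delta$. Since $m/n\to\bar\gamma<1$, this gives uniform integrability for small $\epsilon$ and $\delta$. Thus
$$EL^\delta\to\sqrt\gamma\,Ee^{\bar\gamma Z^2/2}=1.$$

Also $E(1/L)=1$. By Fatou's lemma, every subsequential weak limit $L_\infty$ of $L$ satisfies $E(L_\infty+1/L_\infty)\le2$. Hence $L_\infty=1$, and the total variation distance $E(1-1/L)_+$ tends to zero. ∎

Lemma 4 covers tests invariant under all linear changes of coordinates. The Hunt–Stein theorem does not apply to that group. Following the strategy of Giri, Kiefer and Stein (1963) for Hotelling's test, we use the triangular group and construct a prior on the remaining parameter.

Write a standard Gaussian $n\times p$ matrix as $QU$, where $Q$ has orthonormal columns and $U$ is upper triangular with positive diagonal. Then $Q$ is uniform and independent of $U$. The entries of $U$ are independent, with $U_{jj}\sim\chi_{n-j+1}$ and $U_{jl}\sim N(0,1)$ for $l>j$.

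**Lemma 5.** *There is a random unit vector $u\in\mathbb R^p$, independent of $U$, such that $Uu/\|Uu\|$ is uniform on the sphere.*

*Proof.* Take independent $\omega_j$, each distributed as a coordinate of a uniform unit vector in $\mathbb R^{n-j+1}$. For $j=p,\dots,1$, set
$$\tilde u_j=\omega_j\sqrt{1-t_j},\qquad t_j=\sum_{l>j}\tilde u_l^2.$$
Condition on the $\omega_l$ and the rows of $U$ with index $l>j$. Since $U_{jj}\omega_j\sim N(0,1)$, the coordinate $(U\tilde u)_j$ is a sum of independent $N(0,1-t_j)$ and $N(0,t_j)$ variables. Hence $U\tilde u\sim N(0,I_p)$. Take $u=\tilde u/\|\tilde u\|$. ∎

*Proof of Theorem 2.* Fix $\tau$. Let $X_{i1}$ and all increments $X_{i,t+1}-X_{it}$ be independent, and standard normal except for the increment at $\tau$. Only that increment is informative.

Under the null, give it the law $N(0,\Gamma'\Gamma)$. Under the alternative, give it the law of
$$\Gamma'\{Y_\nu u+(I-uu')\xi\},\qquad\xi\sim N(0,I_p).$$
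Here $u$ is a unit vector and $\Gamma$ is upper triangular with positive diagonal. These alternatives satisfy (1.1) and (C1), with $\rho_{W_\tau}=\rho(\nu)\ge\rho$.

The triangular group is solvable, hence amenable, and preserves both families. By the Hunt–Stein theorem (Lehmann and Romano, 2005, Chapter 8), restricting to invariant tests does not change the minimax risk. These are the functions of the factor $Q$ of the data matrix. It suffices to show that, with $\Gamma=I$ and the prior of Lemma 5, the law of $Q$ approaches the uniform law in total variation.

The likelihood ratio of $y$ against $N(0,I_n)$ is $\ell(\hat y)h(\hat y,\|y\|)$, where $h(v,r)$ is $f_v(r)$ divided by the $\chi_n$ density. Given $u$, the likelihood ratio of the data matrix is this function evaluated at $y=QUu$.

Under the null, $w=Uu/\|Uu\|$ is uniform and $\|Uu\|\sim\chi_n$. Define
$$H(v,w)=E\{h(v,\|Uu\|)\mid w\},$$
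so that $\int H(v,w)\,dw=1$ for every $v$. With $V$ the column space of $Q$, the likelihood ratio of $Q$ is
$$\int_{\mathbb S(V)}\ell(v)H(v,Q'v)\,dv=L(V)\,\langle H(v,Q'v)\rangle,$$
where $\langle\cdot\rangle$ denotes the posterior average given $V$. By Lemma 4, it remains to prove that
$$E\big|\langle H(v,Q'v)\rangle-1\big|\to0,\tag{A.4}$$
where $V$ is planted and $Q$ is a uniform orthonormal basis of $V$.

For $v_1,v_2\in\mathbb S(V)$, the pair $(Q'v_1,Q'v_2)$ is uniform among pairs of unit vectors with inner product $t=v_1'v_2$. On spherical harmonics of degree $l$, its conditional expectation operator has eigenvalue
$$E\big(t+\mathrm i\sqrt{1-t^2}\,\omega\big)^l,$$
where $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^{p-1}$. This is Laplace's formula for Gegenbauer polynomials. For $l\ge1$ the modulus is at most $|t|+(p-1)^{-1/2}$, which therefore bounds the maximal correlation of the pair.

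Split $h$ according to whether $h\le K$. Bounding the variance of the truncated part and the mean of the remainder shows that the left side of (A.4) is at most
$$K\big\{E\langle|v_1'v_2|\rangle+(p-1)^{-1/2}\big\}^{1/2}+2P\{h(\hat y,\|y\|)>K\}.$$
The first term tends to zero by Lemma 3, since two posterior draws have the same joint law as $(v,\hat y)$.

For the second, $\|y\|=\sqrt n+O_P(1)$, and the $\chi_n$ density is bounded below within any fixed distance of $\sqrt n$. Lemma 1(b) gives $h(\hat y,\|y\|)=O_P(1)$. Letting $n\to\infty$ and then $K\to\infty$ proves (A.4). ∎

### A.3. Proof of Proposition 1

Monotonicity follows from (A.1), because $\bar\gamma\log(1+r/\bar\gamma)$ increases with $\bar\gamma$.

(i) We use Gaussian quadrature to match moments, as do Diakonikolas, Kane and Stewart (2017) and Wu and Yang (2020). Put $k=2G$, $\rho=\rho(\nu)>0$ and $X=A/\rho$. Let $H_j$ be the monic Hermite polynomials, $h_j=H_j/\sqrt{j!}$ and $\eta_j=Eh_j(X)$. Since $|X|\le\pi_0^{-1/2}$, Cramér's inequality bounds the $\eta_j$ uniformly.

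Suppose $\eta_1=\cdots=\eta_{k-1}=0$. A monic polynomial of degree $G$ vanishing on the atoms of $X$ is then orthogonal, under $N(0,1)$, to all polynomials of lower degree. It must be $H_G$. Thus $X$ has the Gauss–Hermite law, and
$$EH_k(X)=E(H_k-H_G^2)(X)=E(H_k-H_G^2)(Z)=-G!.$$
In this case $\eta_k^2=\binom{2G}G^{-1}$. By compactness, $\sum_{j=1}^k\eta_j^2\ge c$ for all admissible $X$.

Put $b^2=s\rho^2/(1+\rho^2)$. By Mehler's formula, the density ratio defining $D_\nu(s)$ is $1+f$, with $f=\sum_{j\ge1}b^j\eta_jh_j$. For small $b$, the bounds $\|f\|_2\ge cb^k$ and $\|h_j\|_3\le2^{j/2}$ give $\|f\|_3\le C\|f\|_2$. Since $(1+f)\log(1+f)=f+f^2/2+O(|f|^3)$, we obtain, uniformly as $b\to0$,
$$2D_\nu(s)=(1+o(1))\sum_{j=1}^kb^{2j}\eta_j^2.\tag{A.5}$$

The condition $\Psi_\gamma(\nu)=0$ says that, for all $s$,
$$2D_\nu(s)\le-\gamma\log(1-s)-\bar\gamma\log(1+\gamma s/\bar\gamma)=\gamma\mathcal E(s)\{1+O(\gamma)\},\tag{A.6}$$
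where the last estimate is uniform in $s$. For the Gauss–Hermite law, (A.5) and (A.6) give the asserted lower bound on $\rho_*$.

Conversely, (A.6) at a small fixed $s$ forces $\rho\to0$. If $\rho^{2k}\ge c\gamma$, it also forces $\eta_j\to0$ for $j<k$. By compactness, $\eta_k^2\to\binom{2G}G^{-1}$. Evaluating (A.6) at the minimizer defining $b_k$ gives the upper bound.

The symmetric two-point law always belongs to $\mathcal M$. The case $G=2$ and monotonicity therefore show that $\rho_*>0$.

(ii) Conditioning on $A$ gives $I_\nu(r)\le\log G+\frac12\log\{1+r/(1+\rho^2)\}$. Taking $r=(1+\rho^2)\bar\gamma/\gamma$ in (A.1) yields
$$1+\rho_*^2\le G^{2/\bar\gamma}\gamma^{-\gamma/\bar\gamma}\le eG^{2/\bar\gamma}.$$

For the lower bound, let $X$ be uniform on $G$ points, with mean zero and variance one. Put $i(s)=I(X;\sqrt sX+Z)$ and $A=\rho X$. With $t=r/(1+\rho^2+r)$, the chain rule gives $I_\nu(r)=i(t\rho^2)-\frac12\log(1-t)$. So $\Psi_\gamma(\nu)=0$ is equivalent to
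$$2i(t\rho^2)\ge\gamma\log(1-t)+\bar\gamma\log\{1+t(\rho^2+\gamma)/\bar\gamma\},\qquad0\le t<1.$$
The right side is at most $\bar\gamma\log(1+t\rho^2/\bar\gamma)$. It suffices to have $2i(s)\ge\bar\gamma\log(1+s/\bar\gamma)$ for $s\le\rho^2$.

Take $\log\rho^2=2(\log G-\delta)/\bar\gamma$ and let $\bar\gamma\to0$. The inequality holds on a fixed interval $[0,s_0]$, because $2i(s)=s-s^2/2+o(s^2)$. It holds on $[s_1,\rho^2]$ for a large fixed $s_1$, because $i(s)\to\log G$. On $[s_0,s_1]$, the right side tends to zero while the left side is bounded below. As $\delta$ is arbitrary, (ii) follows. ∎

### A.4. Proof of Theorem 3

A window covering no change-point has $E\mathcal L_W=1$, whatever happens elsewhere. So the probability that any such window is significant is at most $\alpha$. By Theorem 1(ii), the probability of missing a window with $\rho_W\ge\rho$ is at most $T^3e^{-cn}\to0$. Since $W_\tau$ covers only $\tau$, part (i) follows.

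The models in the proof of Theorem 2 belong to $\mathcal P(\rho)$ and have $\mathcal S=\emptyset$ or $\mathcal S=\{\tau\}$. Applying their risk bound to the test $\mathbf 1\{\tilde{\mathcal S}\ne\emptyset\}$ proves (ii). ∎

### A.5. Proof of Theorem 4

Under $H_0$, the family $(K_W)$ has the same law as $(OK_WO')$ for every orthogonal $O$. The selected window depends only on eigenvalues. Hence $\hat v$ is uniform up to sign, and the size is $\alpha$.

For the power, scale so that $\|\Xi\|=1$ and condition on the labels. Write the contrast matrix as $M_W+E_W$, where $M_W$ is its conditional mean. The matrix $M_W$ has rank at most $G$, and its columns are constant within groups.

Use chi-square tail bounds, a net of the unit sphere in $\mathbb R^n$ and a union bound over $\mathcal W$. With probability at least $1-\beta/2$, all windows satisfy
$$\|E_WE_W'-\mathrm{tr}(\Sigma_W)I\|\le Cnr_n,\qquad\|E_WM_W'\|\le C\|M_W\|\sqrt{nr_n}.$$
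For any fixed $\epsilon\in(0,1)$, it follows that
$$K_W-\mathrm{tr}(\Sigma_W)I=M_WM_W'+\Delta_W,\qquad\|\Delta_W\|\le\epsilon\|M_W\|^2+Cnr_n/\epsilon.$$
The selection criterion thus differs from $\|M_W\|^2$ by at most $2\|\Delta_W\|$.

For $n\ge n_0$, every group has at least $n\pi_g/2$ members with probability at least $1-\beta/2$. Then some window has $\|M_W\|^2\ge n\varrho^2/(2G)$. If $\epsilon$ is small and $\varrho^2/r_n$ is large, the selected window satisfies $\|\Delta_W\|\le2\epsilon\|M_W\|^2$. Projecting the eigenvector equation off the column space of $M_W$ gives $d_G(\hat v)\le2\epsilon/(1-2\epsilon)$.

For a uniform $v$, a union bound over partitions gives $P\{d_G(v)\le t\}\le G^n(Ct)^{n-G}$. The critical value is therefore bounded below uniformly in $n\ge2G$. A small $\epsilon$ gives the stated power.

For the lower bound, take $\Xi=I$ and the null model with all means zero. Let $v_1,v_2$ be independent uniform unit vectors in $\mathbb R^p$. We use two priors.

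First, let two equally likely groups have means $\pm\varrho v_1$ times a fixed unit temporal contrast. The $\chi^2$ divergence from the null satisfies
$$1+\chi^2=E\cosh^n(\varrho^2v_1'v_2)\le(1-n\varrho^4/p)^{-1/2}.$$
It is small when $\varrho^2\le c\sqrt{p/n}$.

Second, let a single group have mean $\varrho v_1$ times the unit contrast of one of $J=\lfloor T/2\rfloor$ disjoint adjacent pairs of times, chosen uniformly. Then
$$\chi^2=J^{-1}\big(Ee^{n\varrho^2v_1'v_2}-1\big)\le J^{-1}\big(e^{\min\{n\varrho^2,\ n^2\varrho^4/(2p)\}}-1\big).$$
This is small when $n\varrho^2\le c(\sqrt{p\log T}+\log T)$. Together, the two ranges cover $\varrho^2\le cr_n$ after decreasing $c$. ∎
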